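# Normally equivalent quasiconvex functions: prescribed values on level sets and global coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two quasiconvex functions are normally equivalent if their sublevel sets have the same normal cone at every point. On every nonzero separable Banach space we construct a continuous strictly quasiconvex function $f$ with the following property: any continuous function on a compact subset of any level set of $f$ extends to a continuous strictly quasiconvex function normally equivalent to $f$. On $\mathbb R^n$ the level sets can be taken compact, and such functions approximate every continuous quasiconvex function uniformly on compact sets. For every $n\ge2$ we also construct $n$ normally equivalent functions which form a homeomorphism of $\mathbb R^n$. If their level sets are required to be continuous families of $C^k$ hypersurfaces, $2\le k<\infty$, this homeomorphism can be locally Hölder of exponent $\alpha$ if and only if $\alpha<1/k$.

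**2020 Mathematics Subject Classification.** Primary 26B25; Secondary 49J52, 37C86, 91B42.

**Keywords and phrases.** Normal operator, quasiconvexity, normal equivalence, tangent foliations.

## 1 Introduction

The normal operator $N_f$ assigns to a point $x$ the normal cone at $x$ to the sublevel set $\{f\le f(x)\}$. It goes back to Borde and Crouzeix [5], and Aussel and Daniilidis [2], [3] used it to characterize quasiconvexity. In [3, Section 5] they considered the functions that share a given normal operator. For $f$ in a natural class $\mathcal C$ of continuous quasiconvex functions, they identified the equivalence class $\bar f$ with the set of $N_f\setminus\{0\}$-pseudoconvex members of $\mathcal C$. They also observed that $|x|$ and $\max\{x,-2x\}$ are equivalent on $\mathbb R$ without having the same sublevel sets. An example of the same kind shows the nonuniqueness of potentials in the recent integration theorem of De Pascale and Pegon [6, Example 3.12].

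These examples rely on disconnected level sets, but nonuniqueness has a less obvious source as well. Mas-Colell [8] found two distinct continuous convex preferences with the same demand, and proved uniqueness under a condition of Lipschitz type. With no convexity requirement, Bonatti and Franks [4] constructed a Hölder vector field in the plane tangent to a continuum of foliations. They also obtained two planar foliations, tangent to one continuous vector field, whose leaves cross at the points of a dense set.

In this work we show that the description in [3] cannot be improved to any constraint along the level sets of $f$. There is a function $f\in\mathcal C$ on $\mathbb R^n$, with compact level sets, such that the restriction map
$$\bar f\longrightarrow C(L)$$
is onto for *every* level set $L$ of $f$. No larger set than $L$ has this interpolation property, even for arbitrary quasiconvex functions. The construction works in separable Banach spaces for compact subsets of level sets (Section 4). It also produces, for every $n\geq 2$, a single equivalence class containing a global coordinate system of $\mathbb R^n$ (Section 5). Thus $n$ families of convex hypersurfaces can be tangent to each other everywhere, while any $n$ hypersurfaces, one from each family, meet in exactly one point. With $C^k$ level sets these coordinates can have any Hölder exponent below $1/k$, and the exponent $1/k$ is impossible (Section 6).

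Producing a second foliation from a Cantor set of tangencies is the idea of [4]. Here we need countably many such Cantor families, crossing one another in all coordinate directions, together with uniform curvature bounds. We obtain them in Section 3 by successive compositions, in the manner of Anosov and Katok [1], followed by a rescaled series of Weierstrass type.

Throughout, $X$ is a nonzero real Banach space and $\partial$ is the subdifferential of convex analysis. We put $H=\ell^2$, with norm $|z|$, inner product $v\cdot z$ and canonical basis $(e_i)$, and we regard $\mathbb R^n$ as a subspace of $H$. Derivatives are Fréchet derivatives. When $k=\infty$, the condition $q\le k$ refers to all finite $q$.

## 2 Normal equivalence and regular level sets

For a continuous quasiconvex function $f:X\to\mathbb R$, all the normal operators considered in [3] reduce to
$$N_f(x)=\{x^*\in X^*:\ \langle x^*,y-x\rangle\le0\ \text{ whenever } f(y)\le f(x)\}.$$

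**Definition 1** ([3])**.** The class $\mathcal C$ consists of the continuous quasiconvex functions $f:X\to\mathbb R$ whose local minima are global and whose set of minimizers lies in a closed hyperplane. For $f\in\mathcal C$ we set $\bar f=\{g\in\mathcal C: N_g=N_f\}$. Members of the same class are called *normally equivalent*.

A function is *strictly quasiconvex* if $f(u)<\max\{f(x),f(y)\}$ whenever $x\neq y$ and $u\in\,]x,y[$. Every continuous strictly quasiconvex function belongs to $\mathcal C$.

**Definition 2.** A *defining function* for a continuous function $g$ is a function $F(x,\lambda)$ having the same sign (negative, zero or positive) as $g(x)-\lambda$. We say that $g$ has *$C^k$ levels at $x_0$* if it has a defining function near $(x_0,g(x_0))$ such that the derivatives $D_x^qF$, $0\le q\le k$, exist and are jointly continuous, and $D_xF(x_0,g(x_0))\ne0$.

In other words, the level sets near $x_0$ form a foliation by $C^k$ hypersurfaces whose derivatives vary continuously from leaf to leaf. The function $g$ itself need not be differentiable.

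**Lemma 1.** *Let $g:X\to\mathbb R$ be continuous, with a defining function $F:X\times\mathbb R\to\mathbb R$ that is convex and continuous in $x$. Put $T(x)=\partial F(\cdot,g(x))(x)$. Then $g$ is quasiconvex, and $T$ determines both $N_g$ and the set of minimizers of $g$ over each convex set. In particular, $\operatorname{Argmin}g=\{x:0\in T(x)\}$.*

*Proof.* The set $\{g\le\lambda\}=\{F(\cdot,\lambda)\le0\}$ is convex. A point $x$ of a convex set $D$ minimizes $g$ over $D$ if and only if it minimizes $F(\cdot,g(x))$ over $D$. This means that some $x^*\in T(x)$ satisfies $\langle x^*,y-x\rangle\ge0$ for all $y\in D$.

If $0\in T(x)$, then $N_g(x)$ is therefore the normal cone at $x$ to $\{y:0\in T(y)\}$. If $0\notin T(x)$, then $F(\cdot,g(x))$ takes a negative value, and the formula for the normal cone under Slater's condition gives $N_g(x)=\mathbb R_+T(x)$. □

## 3 A degenerate change of levels

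In this section we fix $k\in\{2,3,\dots,\infty\}$, a number $0<\eta\le1/2$ and an integer $M\ge4$. We also fix a sequence $(v_j)_{j\ge1}$ in $\{\pm e_i:i\ge1\}$ which takes each of these values infinitely often.

Let $I=\,]1/M,2/M[$ and
$$K=\{t\in\mathbb R:\ M^\nu t\notin I+\mathbb Z\ \text{ for all integers }\nu\ge0\}.$$
This set is closed, and $MK\subset K$. Consider the law of $\sum_{i\ge1}d_iM^{-i}$, where the digits $d_i$ are independent and uniform on $\{0,\dots,M-1\}\setminus\{1\}$. Extend this measure periodically, and let $c$ be its distribution function, with $c(0)=0$. Then $c$ is nondecreasing, it is locally constant outside $K$, and
$$c(t+1)=c(t)+1,\qquad |c(t)-c(t')|\le C\big(|t-t'|^\gamma+|t-t'|\big),\qquad \gamma=\frac{\log(M-1)}{\log M}. \tag{1}$$
The estimate holds because an interval of length $M^{-\nu}$ has mass at most $2(M-1)^{-\nu}$.

Choose a nondecreasing $C^\infty$ function $\tau$ with $\tau(0)=0$ and $\tau(t+1)=\tau(t)+1$, whose derivative is supported in the integer translates of the middle third of $I$. The function $\pi(t)=\tau(t)-t$ is periodic, $|\pi|\le1$, and
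$$\tau'(t)=0\quad\text{whenever }\operatorname{dist}(t,K)<\frac1{3M}. \tag{2}$$

Given positive numbers $p_j$, we define linear forms on $H\times\mathbb R$ and closed sets by
$$\theta_j(z,s)=\frac{s}{p_j}+j\,v_j\cdot z,\qquad Z_j=\theta_j^{-1}(K).$$
Note that $MZ_j\subset Z_j$.

**Lemma 2.** *There are numbers $0<p_j\le M^{-2j}$ and $C^\infty$ functions $U_m:H\times\mathbb R\to\mathbb R$, with $U_0(z,s)=s$, such that for every $m\ge1$:*

i) *each derivative of $U_m$ of positive order is bounded, and $D_sU_m\ge0$;*

ii) *$\|D_z^q(U_m-U_{m-1})\|_\infty\le\eta2^{-m}$ for $0\le q\le m+1$;*

iii) *$D_sU_m=0$ in a neighbourhood of $Z_1\cup\dots\cup Z_m$.*

*Proof.* Put $p_0=1$. Once $U_{m-1}$ is known, set
$$R_m(z,s)=p_m\,\pi(\theta_m(z,s)),\qquad U_m(z,s)=U_{m-1}\big(z,\,s+R_m(z,s)\big).$$
Since $1+D_sR_m=\tau'(\theta_m)\ge0$, assertion i) holds for any choice of $p_m$.

For $q\geq 0$ we have $\|D_z^qR_m\|_\infty\le p_m m^q\|\pi^{(q)}\|_\infty$. By the chain rule, $D_z^qU_m(z,s)$ is the sum of $(D_z^qU_{m-1})(z,s+R_m)$ and finitely many other terms. Each of the latter is a bounded derivative of $U_{m-1}$ multiplied by one or more $z$-derivatives of $R_m$. Moreover $D_z^qU_{m-1}$ is Lipschitz. Hence $\|D_z^q(U_m-U_{m-1})\|_\infty=O(p_m)$ as $p_m\to0$. We choose $p_m\le M^{-2}p_{m-1}$ so small that ii) holds.

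To prove iii), fix $(z,s)$ and put $s_m=s$ and $s_{j-1}=s_j+R_j(z,s_j)$. Then
$$D_sU_m(z,s)=\prod_{j=1}^m\tau'\big(\theta_j(z,s_j)\big),$$
and
$$|\theta_j(z,s_j)-\theta_j(z,s)|\le\frac1{p_j}\sum_{j<i\le m}p_i\le\frac1{M^2-1}<\frac1{3M}.$$
By (2), the $j$-th factor vanishes whenever $\operatorname{dist}(\theta_j(z,s),K)<\frac1{3M}-\frac1{M^2-1}$. □

The numbers $p_j$, and hence the sets $Z_j$, are now fixed.

**Definition 3.** A continuous function $G:H\times\mathbb R\to\mathbb R$, nondecreasing in $s$, is *elementary* if for some $m$ every point outside $Z_1\cup\dots\cup Z_m$ has a neighbourhood on which $G$ depends only on $s$. It is *admissible* if it is a locally uniform limit of a sequence of elementary functions.

The constants, the function $s$ and the functions $c\circ\theta_j$ are elementary. Elementary functions form a convex cone which is stable under maximum and minimum.

For an admissible $G$, let $\sigma_G(z,\lambda)$ be the unique solution $s$ of
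$$s+G(z,s)=\lambda .$$
Since $G$ is nondecreasing in $s$, we have
$$|\sigma_G(z,\lambda)-s|\le|\lambda-s-G(z,s)|\qquad\text{for all }z,\lambda,s. \tag{3}$$
In particular, $\sigma_G$ is jointly continuous.

We shall use the weights
$$w_\nu=\frac{M^{-(k-1)\nu}}{2\nu^2}\ \ (k<\infty),\qquad w_\nu=\frac{M^{-\nu^2}}{2\nu^2}\ \ (k=\infty)$$
for $\nu\ge1$, and $w_0=1-\sum_{\nu\ge1}w_\nu>0$. They satisfy $\sum_{\nu\geq 0} w_\nu M^\nu\le2$, and $\sum_{\nu\geq 0} w_\nu M^{(q-1)\nu}<\infty$ for $q\le k$.

The next proposition is the main step. It gives a function which is strictly increasing in $s$, yet is differentiated along every graph $s=\sigma_G(z,\lambda)$ as if $s$ were constant.

**Proposition 1.** *There is a function $Y:H\times\mathbb R\to\mathbb R$ with the following properties.*

i) *The derivatives $D_z^qY$, $0\le q\le k$, exist and are uniformly continuous on $H\times\mathbb R$. Moreover $|Y(z,s)-s|\le\eta$, $\|D_zY\|\le\eta$ and $\|D_z^2Y\|\le1$.*

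ii) *Each $Y(z,\cdot)$ is an increasing homeomorphism of $\mathbb R$, and*
$$Y(z,s+2M^{-\nu})-Y(z,s)\ge w_\nu M^{-\nu}\qquad(\nu\ge0). \tag{4}$$

iii) *If $G$ is admissible, $\lambda\in\mathbb R$ and $\sigma=\sigma_G(\cdot,\lambda)$, then $z\mapsto Y(z,\sigma(z))$ is of class $C^k$, and*
$$D^q\big[Y(\cdot,\sigma(\cdot))\big](z)=(D_z^qY)(z,\sigma(z))\qquad(1\le q\le k). \tag{5}$$

*Proof.* By Lemma 2, the functions $U_m$ converge uniformly, together with each of their $z$-derivatives, to a function $U$ that is nondecreasing in $s$. Each $D_z^qU$ is uniformly continuous, being a uniform limit of Lipschitz maps. We have $\sup_m\|D_z^qU_m\|_\infty<\infty$ for $q\ge1$, and $\|D_z^q(U-U_0)\|_\infty\le\eta$ for $q\le2$. Define
$$Y(z,s)=\sum_{\nu\ge0}w_\nu M^{-\nu}\,U(M^\nu z,M^\nu s).$$
The resulting series for $Y(z,s)-s$, and its $z$-derivatives up to order $k$, converge uniformly by the choice of the weights. This gives i).

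All terms of the series are nondecreasing in $s$, and $U(z,s+2)-U(z,s)\ge2-2\eta\ge1$. Keeping only the term of index $\nu$ gives (4). Together with i), this proves ii).

For iii), suppose first that $G$ is elementary, and let $m_0$ be the integer in Definition 3. For $m\ge m_0$ put
$$Y_m(z,s)=\sum_{\nu\le m}w_\nu M^{-\nu}\,U_m(M^\nu z,M^\nu s).$$
Since $MZ_j\subset Z_j$, the derivative $D_sY_m$ vanishes near $Z=Z_1\cup\dots\cup Z_{m_0}$.

Fix $z_0$ and put $s_0=\sigma(z_0)$. If $(z_0,s_0)\in Z$, then $Y_m$ is independent of $s$ near this point. Otherwise $s_0+G(z,s_0)=\lambda$ for $z$ near $z_0$, so $\sigma$ is constant near $z_0$. In both cases
$$Y_m(z,\sigma(z))=Y_m(z,s_0)\quad\text{for $z$ near $z_0$}.$$
Thus iii) holds with $Y_m$ in place of $Y$. Now $Y_m\to Y$ locally uniformly, and $D_z^qY_m\to D_z^qY$ uniformly for $1\le q\le k$. Hence iii) holds for $Y$.

Finally, let $G$ be the locally uniform limit of elementary functions $G_m$. By (3),
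$$|\sigma_{G_m}(z,\lambda)-\sigma(z)|\le|G-G_m|(z,\sigma(z)),$$
so $\sigma_{G_m}(\cdot,\lambda)\to\sigma$ locally uniformly. By the elementary case and the uniform continuity in i), the functions $Y(z,\sigma_{G_m}(z,\lambda))$ and their derivatives of order $q\le k$ converge locally uniformly to $(D_z^qY)(z,\sigma(z))$. This proves iii). □

## 4 Prescribed values on level sets

Consider a bounded linear map $A:X\to H$ and a continuous function $b:X\to\mathbb R$ such that

(H1) $x\mapsto b(x)-|Ax|^2$ is convex;

(H2) $x\mapsto(Ax,b(x))$ is injective.

Such pairs exist on every separable space. Indeed, take $Ax=(2^{-i}\langle x_i^*,x\rangle)_i$ for a sequence of unit functionals separating the points of $X$. One may then use the $C^\infty$ function $b(x)=|Ax|^2$, or $b(x)=|Ax|^2+\|x\|^2$ if bounded sublevel sets are wanted.

With $Y$ as in Proposition 1, we define $f:X\to\mathbb R$ by
$$Y(Ax,f(x))=b(x). \tag{6}$$
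For every admissible $G$ we put
$$f_G(x)=f(x)+G(Ax,f(x)).$$
The choice $G=0$ gives $f$ itself.

**Proposition 2.** *Assume* (H1) *and* (H2).

i) *The function $f$ is continuous and $|f-b|\le\eta$. If $k<\infty$, it is locally Hölder of every exponent $\beta<1/k$.*

ii) *For every admissible $G$, the function $f_G$ is strictly quasiconvex and belongs to $\bar f$. It has the same minimizers as $f$ over every convex set.*

iii) *If $b$ is of class $C^\infty$, then $f_G$ has $C^k$ levels at every point which is not a minimizer of $f$.*

*Proof.* i) The bound on $f-b$ follows from (6). We also have
$$|Y(Ax,f(x))-Y(Ax,f(y))|\le|b(x)-b(y)|+|Ax-Ay|.$$
If the right-hand side is less than $w_\nu M^{-\nu}$, then (4) gives $|f(x)-f(y)|<2M^{-\nu}$. Hence $f$ is continuous. For finite $k$ and $\nu\geq1$ we have $w_\nu M^{-\nu}=M^{-k\nu}/(2\nu^2)\ge c_\beta M^{-\nu/\beta}$ with $c_\beta>0$. The Hölder estimate follows, since the continuous convex function $b$ is locally Lipschitz.

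ii) Put
$$F(x,\lambda)=b(x)-Y\big(Ax,\sigma_G(Ax,\lambda)\big).$$
By (6), $F(x,\lambda)$ has the sign of $f(x)-\sigma_G(Ax,\lambda)$, which is the sign of $f_G(x)-\lambda$. So $F$ is a defining function for $f_G$. By (5), the second derivative of $z\mapsto Y(z,\sigma_G(z,\lambda))$ has norm at most $1$. In view of (H1), the function $F(\cdot,\lambda)-\frac12|A\,\cdot|^2$ is convex.

Let $x,y\in X$, $\lambda=\max\{f_G(x),f_G(y)\}$ and $0<t<1$. Then
$$F(tx+(1-t)y,\lambda)\le tF(x,\lambda)+(1-t)F(y,\lambda)-\tfrac12t(1-t)|Ax-Ay|^2 .$$
The right-hand side is negative unless $Ax=Ay$ and $F(x,\lambda)=F(y,\lambda)=0$. In that case $b(x)=b(y)$, so $x=y$ by (H2). Hence $f_G$ is strictly quasiconvex.

For $\lambda=f_G(x)$ we have $\sigma_G(Ax,\lambda)=f(x)$. Therefore (5) gives
$$\partial F(\cdot,f_G(x))(x)=\partial b(x)-A^*D_zY(Ax,f(x))=:T(x). \tag{7}$$
This operator does not depend on $G$, and Lemma 1 completes the proof of ii).

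iii) By (5) and the continuity of $\sigma_G$, the derivatives $D_x^qF$, $q\le k$, are jointly continuous. By Lemma 1, $D_xF(x,f_G(x))$ vanishes only if $x$ minimizes $f$. □

We shall use the lattice form of Stone's theorem [9]. Let $E$ be compact and let $V\subset C(E)$ be stable under maximum and minimum. If $V$ contains the constants and can interpolate any two values at any two distinct points, then $V$ is uniformly dense in $C(E)$.

**Theorem 1.** *Let $A$ and $b$ satisfy* (H1) *and* (H2)*, let $k\in\{2,3,\dots,\infty\}$ and let $\eta>0$. There is a strictly quasiconvex function $f\in\mathcal C$, with $|f-b|\le\eta$, such that:*

i) *for every compact subset $E$ of a level set of $f$ and every continuous $h:E\to\mathbb R$, there is a strictly quasiconvex $g\in\bar f$ with $g=h$ on $E$;*

ii) *for every compact $Q\subset X$, the differences of two members of $\bar f$ are uniformly dense in $C(Q)$;*

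iii) *if $k<\infty$, then $f$ is locally Hölder of every exponent less than $1/k$.*

*If $b$ is of class $C^\infty$, then $f$ and the extensions in* i) *can be taken with $C^k$ levels at every point which is not a minimizer of $f$.*

*Proof.* We may assume $\eta\le1/2$, and we define $f$ by (6). By Proposition 2, it suffices to obtain i) and ii) with functions of the form $f_G$.

Let $x\ne y$ and $f(x)=f(y)=\lambda$. By (6) and (H2), $Ax\ne Ay$. The choice of $(v_j)$ gives an index $j$ with $j\,v_j\cdot(Ax-Ay)\ge1$. By (1),
$$c(\theta_j(Ax,\lambda))>c(\theta_j(Ay,\lambda)). \tag{8}$$
Exchanging $x$ and $y$, we find another index for which the opposite inequality holds.

i) Let $E\subset\{f=\lambda\}$, and let $V$ consist of the functions $x\mapsto G(Ax,\lambda)$ on $E$, with $G$ elementary. Then $V$ is a convex cone containing all constants, and it is stable under maximum and minimum. By (8) and its opposite, it interpolates any two values at any two distinct points. Hence $V$ is dense in $C(E)$.

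We pass from approximation to equality as in the proof of Tietze's theorem. Choose $B>0$ with $|h|\le B$. There is an elementary $G_1$ with $|h-G_1(A\,\cdot,\lambda)|\le B/2$ on $E$. Truncating $G_1$ at $\pm B$ keeps it elementary and preserves this inequality. Repeating the argument with the successive remainders, we obtain elementary functions $G_i$ such that
$$|G_i|\le2^{1-i}B\ \text{ on }H\times\mathbb R,\qquad\Big|h-\sum_{i\le m}G_i(A\,\cdot,\lambda)\Big|\le2^{-m}B\ \text{ on }E.$$
The function $G=-\lambda+\sum_iG_i$ is admissible, and $f_G=h$ on $E$.

ii) The functions $f_G-f_{G'}$, with $G$ and $G'$ elementary, form a vector space containing the constants. It is a lattice, because
$$\max\{G_1-G_1',\,G_2-G_2'\}=\max\{G_1+G_2',\,G_2+G_1'\}-(G_1'+G_2').$$
It contains $f$, and by (8) it separates points on a common level set. Thus it separates the points of $X$, and Stone's theorem applies again. □

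In finite dimensions the extension property holds on whole level sets, for a dense set of functions. The proof includes a form of the classical approximation of quasiconvex functions by increasing transforms of convex ones (see [7]).

**Corollary 1.** *Let $u:\mathbb R^n\to\mathbb R$ be continuous and quasiconvex, let $Q$ be compact and let $\varepsilon>0$. There is a strictly quasiconvex $f\in\mathcal C$, with compact sublevel sets and with $|f-u|\le2\varepsilon$ on $Q$, such that every continuous function on any level set of $f$ is the restriction of a member of $\bar f$.*

*Proof.* We may assume that $Q=\{|x|\le R\}$. Replacing $u$ by $\max\{u,\ \min_Qu+|x|-R\}$, we may also assume that its sublevel sets are compact. Put $\lambda_i=\min u+i\varepsilon$ and $S_i=\{u\le\lambda_i\}$, and choose $m$ with $Q\subset S_m$. The distance $\delta_i$ from $S_i$ to the complement of $S_{i+1}$ is positive. Consider
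$$b(x)=|x|^2+\sum_{i=0}^ma_i\operatorname{dist}(x,S_i).$$
The restriction of $b$ to $S_i$ involves only $a_0,\dots,a_{i-1}$. Starting with $t_{-1}=-1$, we can therefore choose successively
$$t_i>\max\{t_{i-1},\,1+\max_{S_i}b\},\qquad a_i>(t_i+1)/\delta_i .$$

Apply Theorem 1 with $Ax=x$ and $\eta=1/2$, and call the resulting function $f_0$. Its sublevel sets are compact and $f_0>-1$. Moreover, for $0\le i\le m$, we have $f_0<t_i$ on $S_i$ and $f_0>t_i$ outside $S_{i+1}$.

Let $\varphi$ be an increasing homeomorphism of $\mathbb R$ with $\varphi(t_i)=\lambda_i$ for $-1\le i\le m$. Then $f=\varphi\circ f_0$ has the same level sets and the same equivalence class as $f_0$. If $x\in Q$ and $i\ge0$ is the least index with $x\in S_i$, both $u(x)$ and $f(x)$ lie in $[\lambda_i-2\varepsilon,\lambda_i]$. □

**Remarks.** 1. The interpolation sets in Corollary 1 are maximal. Let $L=\{f=\lambda\}$ with $\lambda>\min f$, and let $y\notin L$. A line through $y$ and a point of $\{f<\lambda\}$ meets $L$ twice. Hence $L\cup\{y\}$ contains three collinear points, at which the values of a quasiconvex function cannot be prescribed freely.

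2. On $\mathbb R^n$, take $Ax=x$ and $b(x)=|x-(2,\dots,2)|^2$. On $[0,1]^n$ all coordinates of the vector $T(x)$ in (7) are negative. The functions $-f_G$ are then strictly increasing, strictly quasiconcave utilities on this cube, and by Proposition 2 they generate the same demand. Their values on any one indifference surface of $-f$ can be any continuous function.

## 5 Normally equivalent coordinates

We now separate all points of $\mathbb R^n$ with only $n$ members of one class, keeping control of their modulus of continuity.

**Theorem 2.** *Let $n\ge2$ and $k\in\{2,3,\dots,\infty\}$. There are normally equivalent, strictly quasiconvex functions $g_1,\dots,g_n\in\mathcal C$ on $\mathbb R^n$, with $C^k$ levels at every point, such that*
$$(g_1,\dots,g_n):\mathbb R^n\to\mathbb R^n$$
*is a homeomorphism. If $k<\infty$ and $0<\alpha<1/k$, they can be chosen locally Hölder of exponent $\alpha$.*

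*Proof.* When $k$ is finite, choose $M$ in Section 3 so large that $\gamma>k\alpha$. Write $x=(z,y)\in\mathbb R^{n-1}\times\mathbb R$, and take
$$A(z,y)=z,\qquad b(z,y)=|z|^2+y .$$
Conditions (H1) and (H2) hold. Let $f$ be defined by (6). Since $|f-b|\le\eta$, it has no minimizer. The map $(z,y)\mapsto(z,f(z,y))$ is a homeomorphism of $\mathbb R^n$, with inverse $(z,s)\mapsto(z,Y(z,s)-|z|^2)$.

For $1\le i<n$ and $(z,s)\in H\times\mathbb R$ set
$$G_i(z,s)=\sum_{j:\ v_j=e_i}2^{-j}p_j\;c\Big(\frac s{p_j}+jz_i\Big).$$
Since $jp_j\le1$ and $|c(t)|\le|t|+1$, the series converges uniformly on bounded sets. So $G_i$ is admissible. Put $g_i=f_{G_i}$ for $i<n$, and $g_n=f$. By Proposition 2, these functions are strictly quasiconvex and normally equivalent, and they have $C^k$ levels everywhere.

For fixed $s$, the function $G_i$ depends only on $z_i$, and each of its terms is nondecreasing in $z_i$. If $z_i<z_i'$, any term with $j(z_i'-z_i)\ge1$ increases strictly, by (1). Each term also tends to $\pm\infty$ as $z_i\to\pm\infty$. Thus $z_i\mapsto G_i(z,s)$ is a bijection of $\mathbb R$. It follows that
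$$(z,s)\mapsto\big(s+G_1(z,s),\dots,s+G_{n-1}(z,s),\,s\big)$$
is a continuous bijection of $\mathbb R^n$, hence a homeomorphism by invariance of domain. Its composition with $(z,y)\mapsto(z,f(z,y))$ is $(g_1,\dots,g_n)$.

Finally, let $k<\infty$. If $\rho=|z-z'|+|s-s'|\le1$, then $|\theta_j(z,s)-\theta_j(z',s')|\le\rho/p_j$, and (1) gives
$$|G_i(z,s)-G_i(z',s')|\le C\sum_j2^{-j}\big(p_j^{1-\gamma}\rho^\gamma+\rho\big)\le2C\rho^\gamma .$$
By Proposition 2, $f$ is locally Hölder of exponent $\alpha/\gamma<1/k$. Hence every $g_i$ is locally Hölder of exponent $\alpha$. □

**Remark.** With $Ax=x$ and $b(x)=|x|^2$, the same formulas give $n+1$ normally equivalent functions $f,f_{G_1},\dots,f_{G_n}$ which attain their minimum and separate the points of $\mathbb R^n$. Both counts are optimal by invariance of domain. Fewer than $n$ continuous functions never separate the points of $\mathbb R^n$. If $n$ of them do, they form an open map, so none attains a minimum.

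## 6 Optimality of the Hölder exponent

At the exponent $1/k$ these constructions become impossible, even if only one of the functions is assumed to be Hölder.

**Theorem 3.** *Let $2\le k<\infty$, and let $f,g\in\mathcal C$ be normally equivalent functions, both with $C^k$ levels at $x_0$. If $f$ is Hölder of exponent $1/k$ near $x_0$, then the sets $\{f=f(x_0)\}$ and $\{g=g(x_0)\}$ coincide near $x_0$.*

*Proof.* We may assume that $x_0=0$. Let $F$ and $\tilde F$ be defining functions for $f$ and $g$ as in Definition 2. For $x$ near $0$, the cones $N_f(x)$ and $N_g(x)$ are the rays generated by $D_xF(x,f(x))$ and $D_x\tilde F(x,g(x))$. These two functionals are therefore positively proportional.

Let $W$ be their common kernel at $x=0$, and write $X=W\oplus\mathbb Re$. By the implicit function theorem, the level sets $\{f=\lambda\}$ and $\{g=\mu\}$ near $0$ are graphs
$$\{w+\varphi(w,\lambda)e\}\quad\text{and}\quad\{w+\psi(w,\mu)e\},$$
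where the $w$-derivatives of $\varphi$ and $\psi$ of order at most $k$ are jointly continuous. Let $\Omega$ be a small open neighbourhood of $0$ on which all of this holds. Fix $d\in W$, and for $x=w+ye\in\Omega$ put
$$P_q(x)=D_w^q\varphi(w,f(x))(d,\dots,d),\qquad Q_q(x)=D_w^q\psi(w,g(x))(d,\dots,d).$$
We have $P_0=Q_0=y$, and the proportionality above gives $P_1=Q_1$.

*Step 1: $P_q=Q_q$ on $\Omega$ for all $q\le k$.*

Suppose that equality holds on $\Omega$ up to order $q$, where $1\le q<k$, and that $P_{q+1}(x_1)\ne Q_{q+1}(x_1)$. This step does not use the Hölder assumption. We may therefore exchange $f$ and $g$ and assume that $P_{q+1}(x_1)-Q_{q+1}(x_1)=2a>0$.

We work in the plane of points $x_1+td+ye$, denoted by $(t,y)$. We again write $y=\varphi(t,\lambda)$ and $y=\psi(t,\mu)$ for the level curves in these coordinates. Starting from $(0,y)$, follow the level curve of $f$ to the abscissa $t\geq 0$. Then return along the level curve of $g$ to a point $(0,y')$. In formulas,
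$$\lambda=f(0,y),\qquad\mu=g(t,\varphi(t,\lambda)),\qquad y'=\psi(0,\mu).$$
Put $\Delta(u)=\varphi(u,\lambda)-\psi(u,\mu)$. By continuity there is $r>0$ such that, for $|y|\le r$ and $0\le t\le r$, all these points lie in $\Omega$ and
$$a\le\Delta^{(q+1)}\le3a\quad\text{on }[0,t].$$
The induction hypothesis gives $\Delta^{(i)}(t)=0$ for $i\le q$. Since $\Delta(0)=y-y'$, Taylor's formula yields
$$y'=y+(-1)^qh,\qquad\frac{a\,t^{q+1}}{(q+1)!}\le h\le\frac{3a\,t^{q+1}}{(q+1)!}.$$
Using $P_q=Q_q$ at $(0,y')$, we also obtain
$$P_q\big(0,y+(-1)^qh\big)-P_q(0,y)=-\Delta^{(q)}(0)\ge at\ge\kappa\,h^{1/(q+1)}, \tag{9}$$
where $\kappa>0$ depends only on $a$ and $q$.

For fixed $y$, the number $h$ depends continuously on $t$. It therefore takes every value in $[0,h_0]$, where $h_0=\min\{r,\ ar^{q+1}/(q+1)!\}$. Thus (9) holds for all $|y|\le r$ and $0\le h\le h_0$. Adding it over $m$ consecutive steps of length $h_0/m$ gives
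$$P_q\big(0,(-1)^qh_0\big)-P_q(0,0)\ge\kappa\,m\,(h_0/m)^{1/(q+1)} .$$
The right-hand side tends to infinity with $m$, a contradiction.

*Step 2: the level sets coincide.*

Let $x=w+ye\in\Omega$ satisfy $g(x)=g(0)$. By Step 1 and Taylor's formula,
$$\psi(w+td,g(0))-\varphi(w+td,f(x))=o(|t|^k).$$
The function $f$ equals $f(x)$ on the graph of $\varphi(\cdot,f(x))$. Its Hölder continuity therefore gives
$$f\big(w+td+\psi(w+td,g(0))e\big)-f(x)=o(|t|).$$
Since $d$ was arbitrary, all directional derivatives of $w\mapsto f(w+\psi(w,g(0))e)$ vanish on a ball about $0$. This function is thus constant on the ball, which means that $\psi(w,g(0))=\varphi(w,f(0))$ there. □

**Corollary 2.** *Let $n\ge2$, $2\le k<\infty$ and $0<\alpha\le1$. The following statements are equivalent:*

i) *There is a homeomorphism of $\mathbb R^n$ whose coordinates are normally equivalent members of $\mathcal C$, have $C^k$ levels everywhere and are locally Hölder of exponent $\alpha$.*

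ii) *$\alpha<1/k$.*

*Proof.* Theorem 2 gives ii) ⇒ i). If i) held with $\alpha\ge1/k$, Theorem 3 would make all the coordinates constant on a common piece of hypersurface, contrary to injectivity. □

**Remark.** The exponent in Theorem 1 is optimal in the same sense. Let $\dim X\geq2$, and suppose that $f$ has $C^k$ levels at $x_0$ and is Hölder of exponent $1/k$ near $x_0$. Let $E$ be a compact arc through $x_0$ in $\{f=f(x_0)\}$. By Theorem 3, the function $\|x-x_0\|$ on $E$ has no extension in $\bar f$ with $C^k$ levels at $x_0$. Likewise, for $k=\infty$, none of the coordinates in Theorem 2 can be Hölder on a nonempty open set.

## References

1. Anosov, D.V. & Katok, A.B., New examples in smooth ergodic theory. Ergodic diffeomorphisms, *Trans. Moscow Math. Soc.* **23** (1970), 1-35.
2. Aussel, D. & Daniilidis, A., Normal characterization of the main classes of quasiconvex functions, *Set-Valued Anal.* **8** (2000), 219-236.
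3. Aussel, D. & Daniilidis, A., Normal cones to sublevel sets: an axiomatic approach. Applications in quasiconvexity and pseudoconvexity, in: *Generalized Convexity and Generalized Monotonicity*, Lecture Notes in Econom. and Math. Systems **502**, Springer, Berlin, 2001, 88-101.
4. Bonatti, C. & Franks, J., A Hölder continuous vector field tangent to many foliations, in: *Modern Dynamical Systems and Applications*, Cambridge University Press, 2004; arXiv:math/0303291.
5. Borde, J. & Crouzeix, J.-P., Continuity properties of the normal cone to the level sets of a quasiconvex function, *J. Optim. Theory Appl.* **66** (1990), 415-429.
6. De Pascale, L. & Pegon, P., The quasi-convex Rockafellar theorem, preprint (2026), arXiv:2610.20542.
7. Kannai, Y., Approximation of convex preferences, *J. Math. Econom.* **1** (1974), 101-106.
8. Mas-Colell, A., The recoverability of consumers' preferences from market demand behavior, *Econometrica* **45** (1977), 1409-1430.
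9. Stone, M.H., The generalized Weierstrass approximation theorem, *Math. Mag.* **21** (1948), 167-184 and 237-254.
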